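# How Many Spikes is a Graph Worth? When Feature Grouping Meets a Spike Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

SpikeGCL splits the $d=mT$ features of a node into $T$ groups, reads one group per time step, and emits $m$ bits per step. Its guarantee states that firing rates approximate a graph convolutional network (GCN) of width $m$ with error of order $1/T$. We show that this guarantee fails and determine what can replace it. Suppose that feature vectors have norm at most one, degrees are at most $D$, the GCN has $L$ layers of operator norm at most $\nu$, and each node may output $n$ spikes. For $L\ge2$ and $D\ge\max\{m,2\}$, the worst-case error of the best grouping, encoder and decoder is

$$\sqrt{1+D}\;\nu^L\;T^{-\frac12\left(1-\left(\frac m{m+2}\right)^n\right)},$$

up to a factor polynomial in $m$. For $T\ge16$ the same formula holds up to a factor polylogarithmic in $T$. At fixed width the best rate is therefore $T^{-1/2}$, and reaching it takes $\Theta(\log\log T)$ spikes. We also find the exact exponent for one layer at fixed width, where clustering the features saves spikes. Finally, an integrate-and-fire network with time-dependent thresholds reaches the exponent displayed above with at most $1.83n+m$ output spikes per node.

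## 1 Introduction

Spiking neural networks (SNNs) communicate through binary events, and their energy is usually estimated by counting these events. On a static graph, most SNNs present the whole input again at every time step. SpikeGCL (Li et al., 2024) avoids the repetition by *feature grouping*: step $t$ sees only the $t$-th block of feature coordinates.

Li et al. support this design with a theorem stating that firing rates match a full-precision GCN up to $O(1/T)$. They leave groupings based on clustering to future work. Grouping has a cost that their analysis does not capture. An early spike cannot depend on late features, and a late spike has few time slots to choose from. This raises the question:

*How accurately can any encoder that reads its features group by group represent a GCN with $n$ spikes?*

**Present work.** We answer this question in the worst case over features of norm at most one. The grouping, the neuron model and the decoder are all left free. Our contributions are as follows.

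- We give a counterexample to the $O(1/T)$ guarantee. The worst-case error of firing rates does not tend to zero under any grouping or encoder.
- For at least two layers and degree bound at least $\max\{m,2\}$, we determine the optimal error as a function of time, spikes, degree and depth, up to a factor polynomial in $m$. A second theorem treats widths of order $\log^2T$ and above, up to a factor $O(\log^{3/2}T)$.
- We settle the clustering question at fixed width. With one layer, the best rate takes $\log_3\ln T+O(1)$ spikes. In the deep setting it takes $\ln\ln T/\ln(1+2/m)+O(1)$, however the features are grouped.
- We construct a fully spiking GCN with scheduled thresholds. It has error $O(T^{-(1-3^{-p})/2})$ with $p$ spikes per neuron, for fixed $m,L,D,\nu$.

Two remarks delimit the scope. (i) The lower bounds come from causality, so changing the training method or the neuron cannot avoid them. (ii) They concern approximation of GCN outputs and do not contradict the classification accuracy reported for SpikeGCL.

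## 2 Related Work

**Approximation by spiking networks.** The comparison of firing rates with ReLU activations under constant input comes from network conversion (Rueckauer et al., 2017). Bu et al. (2022) describe the error caused by uneven spike arrival. Moser and Lunglmayr (2023) explain how reset by subtraction behaves under large inputs. Oh and Lee (2026) prove that no decoder gives an integrate-and-fire neuron a bounded lag on a stream. Guo et al. (2026) study spike counts for rate-coded attention. Our lower bounds hold for every causal encoder and give the dependence on the spike budget. Our network uses the time-dependent thresholds, resets and output weights of Stöckl and Maass (2021), adapted to inputs that are still arriving.

**Causal coding.** Sequential rate-distortion theory gives an error floor for tracking a Gaussian process at a fixed bit rate (Tatikonda et al., 2004). This is the analogue of our $T^{-1/2}$ floor for a prescribed feature order. Rabi et al. (2012) limit the number of real-valued messages. Guo and Kostina (2019) and Khojasteh et al. (2018) study the information carried by timing in continuous time. Cont and Heidari (2026) require a bounded error at every sample. Our refinement scheme is a form of zooming quantization (Brockett and Liberzon, 2000). In our problem only the final estimate matters, time is discrete, and the designer chooses the order of the inputs. We know of no earlier result that gives the exponents below.

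## 3 Preliminaries

**Problem formulation.** Let $m\ge1$, $T\ge2$ and $d=mT$. An input is *admissible* if its graph has degrees at most $D$ and each row of its feature matrix $X$ has Euclidean norm at most one. Let $\hat A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ holds the degrees plus one. An *oracle* is a GCN

$$H^0=X,\qquad Y^l=\hat AH^{l-1}W^l,\qquad H^l=\mathrm{ReLU}(Y^l),\qquad 1\le l\le L.$$

Here $W^1$ is $d\times m$, the other weights are $m\times m$, and $\|W^l\|_{\rm op}\le\nu$. Its output $z_v^*$ at node $v$ is row $v$ of $Y^L$.

**Grouped codes.** A *grouped code* has three parts:

- an ordered partition of the features into $T$ groups of size $m$;
- an encoder whose output $s_v^t\in\{0,1\}^m$ is any function of the topology, the node $v$, and the first $t$ groups at all nodes;
- a decoder $g:\{0,1\}^{mT}\to\mathbb R^m$.

The code has *budget* $n$ if $s_v=(s_v^1,\dots,s_v^T)$ always has at most $n$ ones. A pair of a time step and an output coordinate is a *slot*. SpikeGCL with any readout is a grouped code, and its energy estimate also counts output spikes. Define

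$$\mathcal E=\sup_{\text{oracle}}\ \inf_{\text{code of budget }n}\ \sup_{\text{admissible input},\,v}\ \|g(s_v)-z_v^*\|_2 .$$

Throughout, we write

$$\sigma=\frac{\sqrt{1+D}\,\nu^L}{\sqrt T},\qquad \rho=\frac m{m+2},\qquad \lambda=1+\lfloor\log_2T\rfloor .$$

## 4 Spending a Spike Budget

### 4.1 Shrinking the windows

The following calculation motivates the proofs. With $k$ steps left, the unread features can still move the output by about $\sigma\sqrt k$. One spike placed in a window of length $k$ selects one of $k$ cells, which shrinks an $m$-dimensional region by the factor $k^{1/m}$. Balancing the two effects gives window lengths, counted backward from the end, that satisfy

$$k_{j+1}=k_j^{1+2/m},\qquad\text{hence}\qquad\prod_{i<j}k_i=(k_j/k_0)^{m/2}.\tag{1}$$

Setting $k_n=T$ gives $k_0=T^{\rho^n}$ and final error about $\sigma\sqrt{k_0}$.

### 4.2 Scheduling the thresholds

A *scheduled network* has the layers and weights of the oracle, with $m$ neurons per node in each layer. A neuron follows

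$$V\leftarrow V+I^t,\qquad s^t=\mathbf 1[V\ge\theta_t],\qquad V\leftarrow V-h_ts^t,$$

where $\theta_t$ and $h_t$ depend only on the layer and the time. The first layer receives $\hat AX^tW^1_t$, where $X^t$ and $W_t^1$ are the columns and rows of group $t$. Each later layer applies $\hat A$ and its weight matrix to the previous layer's values $h_ts^t$. Initial potentials are constants, and the decoder is affine in the last layer's spikes.

## 5 Theoretical Guarantees

All proofs are in Appendix A.

**Proposition 1 (Firing rates).** *Let $L=1$, $\nu=1$ and $D=0$. There is an oracle such that, for every grouped code, the firing rate $\frac1T\sum_ts_v^t$ has error greater than $1/10$ on some nonnegative admissible input.*

In this setting Theorem 2 of Li et al. (2024) claims error at most $\kappa\sqrt m/T$, assuming that potentials stay above $-\kappa V_{\rm th}$. Their network has nonnegative potentials on our example, so the assumption holds with $\kappa=2$. The conclusion fails once $T>20\sqrt m$. Their proof uses that a potential never exceeds the threshold, but one subtraction does not ensure this when the current is large.

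**Theorem 1 (Deep GCNs).** *If $L\ge2$ and $D\ge\max\{m,2\}$, then for all $n\ge0$,*

$$\frac{\sigma\,T^{\rho^n/2}}{432\,m^4}\ \le\ \mathcal E\ \le\ 20\,m^{5/2}\,\sigma\,T^{\rho^n/2}.$$

*The upper bound holds for all $L,D$, with a linear decoder. The lower bound also holds for nonempty groups of unequal sizes.*

**Theorem 2 (Wide GCNs).** *There is an absolute constant $C$ such that, if $T\ge16$ and $m\ge32\lambda^2$, then for all $L\ge1$, $D\ge0$ and $n\ge0$,*

$$C^{-1}\lambda^{-3/2}\,\sigma\,T^{\rho^n/2}\ \le\ \mathcal E\ \le\ C\lambda^{3/2}\,\sigma\,T^{\rho^n/2}.$$

Together, these theorems determine $\mathcal E$ up to a factor $O(\log^8T)$ at every width, provided $L\ge2$, $D\ge\max\{m,2\}$ and $T\ge16$. The degree enters as $\sqrt{1+D}$ at every depth, in place of the factor $(1+D)^{L/2}$ of Li et al.

A narrow GCN with one layer can do better. The designer places nearly parallel rows of $W^1$ last, so that the late features move the output in essentially one direction.

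**Theorem 3 (One layer).** *Let $L=1$ and*

$$\beta_n=\max_{0\le j\le n}\ \frac{(m+2)\left(\frac{m+2}{m+4}\right)^{n-j}-2}{3^j+m-1}.$$

*For all $D,n\ge0$, the ratio $\mathcal E/(\sigma T^{\beta_n/2})$ lies between two positive constants that depend only on $m$. A linear decoder attains the upper bound. The lower bound also holds for nonempty groups of unequal sizes.*

For example, with $m=n=2$ the optimal rate is $T^{-2/5}$ for one layer and $T^{-3/8}$ in Theorem 1. Only terms with $n-j=O_m(1)$ are positive, so $\beta_n=\Theta_m(3^{-n})$. Error $O_m(\sigma)$ therefore takes $\log_3\ln T+O_m(1)$ spikes for one layer, against $\ln\ln T/\ln(1+2/m)+O_m(1)$ in Theorem 1.

**Theorem 4 (A spiking realization).** *For every oracle and integer $p\ge0$, some grouping and scheduled network fire at most $p$ spikes per neuron and, on admissible inputs, have error at most*

$$4\sqrt{Lm}\,\big(5\nu\sqrt{m(1+D)}\big)^L\,T^{-(1-3^{-p})/2}.$$

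For $m=1$ this exponent is optimal. In general, $p=\lceil2n/(m\ln3)\rceil$ gives $3^{-p}\le e^{-2n/m}\le\rho^n$, using at most $1.83n+m$ output spikes.

The deep lower bound does not require adversarial features.

**Proposition 2 (Random features).** *For $L\ge2$ there are an oracle, a tree with $2m+1$ nodes, and a node $v$ with the following property. If $X$ has independent $N(0,1)$ entries, every measurable grouped code of budget $n$ has error at least $c\,\nu^LT^{-(1-\rho^n)/2}$ at $v$ with probability at least $c$. Here $c>0$ depends only on $m$.*

## 6 Conclusion

Feature grouping lets an encoder read each feature once, but it limits how precisely the last features can be reported. At fixed width the best worst-case rate is $T^{-1/2}$. Firing rates do not attain it, while $O(\log\log T)$ well-timed spikes do. Clustering reduces the number of spikes for narrow one-layer models. It cannot improve the exponent in the deep setting of Theorem 1.

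## Appendix A. Theory and Proof

Unmarked vector norms are Euclidean.

### A.1 Four lemmas

Given integers $1\le K_0\le\dots\le K_n\le T$, let $P_j$ count the sets of $j$ slots that have at least $i+1$ elements in the last $K_i$ steps for every $i<j$. This is a parking-function condition. Choosing the slots from latest to earliest gives $P_j\le\prod_{i<j}mK_i$.

**Lemma 1.** *Fix a code of budget $n$, a topology and a node $v$. Let the features be random and let $\Omega$ be an event. Suppose that for each $j\le n$, a $\sigma$-field $\mathcal F_j$ determines the first $T-K_j$ groups, and that $\Pr(\Omega,\ \|z_v^*-y\|\le r\mid\mathcal F_j)\le\psi_j$ for every $\mathcal F_j$-measurable $y$. Then*

$$\Pr(\Omega,\ \|g(s_v)-z_v^*\|\le r)\le\sum_{j=0}^nP_j\psi_j .$$

*Proof.* Let $J$ be the least $j$ such that the last $K_j$ steps contain at most $j$ spikes. The budget gives $J\le n$. For each $i<J$, the last $K_i$ steps contain at least $i+1$ spikes. Hence the last $K_J$ steps contain exactly $J$ spikes, which form one of the $P_J$ sets.

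The spikes in the first $T-K_j$ steps are $\mathcal F_j$-measurable. So on $\{J=j\}$ the decoder outputs one of $P_j$ points that are $\mathcal F_j$-measurable. A union bound finishes the proof. ∎

A *linear family* consists of a topology, a node $v$, and admissible features $X(\xi)$ that are affine in $\xi$. The parameter $\xi$ ranges over a bounded symmetric convex set $\mathcal B$, and we require $z_v^*=z^0+M\xi$ with $M$ linear.

Given a partition, let $E_K$ be the set of $M\xi$ over those $\xi\in\mathcal B$ for which $X(\xi)-X(0)$ is supported on the last $K$ groups. Let $N(E,r)$ be the largest size of a subset of $E$ whose pairwise distances exceed $2r$.

**Lemma 2.** *A code of budget $n$ has error greater than $r$ on some member of a linear family if either of the following holds.*

*(a) $N(E_K,r)>2^{mK}$ for some $K$.*

*(b) There are $\delta_j>0$ with $\sum_K\max\{\delta_j:K_j=K\}\le1$ and $\sum_jP_j/N(\delta_jE_{K_j},r)<1$. The first sum runs over the distinct values among the $K_j$.*

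*Proof.* In case (a), two inputs whose outputs are more than $2r$ apart receive the same spike train.

In case (b), let $\delta$ be the displayed maximum for a value $K$. Take a largest separated subset of $\delta E_K$. For each of its points choose one preimage in $\delta\mathcal B$ that changes only the last $K$ groups. Draw $\xi_K$ uniformly from these preimages, independently over $K$. Then $\xi=\sum_K\xi_K\in\mathcal B$.

Let $\mathcal F_j$ be generated by the summands other than $\xi_{K_j}$. Lemma 1 applies with $\psi_j=1/N(\delta_jE_{K_j},r)$, so the error exceeds $r$ with positive probability. ∎

Let $y(K)$ be the oracle output at $v$ when the last $K$ groups are set to zero. Let $W_K$ consist of the rows of $W^1$ in those groups. For $K\ge T$ this means $y(K)=0$ and $W_K=W^1$.

**Lemma 3.** *Zeroing the last $K$ groups changes each row of $Y^l$ by at most $\sqrt{1+D}\,\nu^{l-1}\|W_K\|_{\rm op}$. If the rows of $W^1$ are ordered by decreasing norm, then $\|W_K\|_{\rm op}\le\nu\sqrt{mK/T}$, and so $\|z_v^*-y(K)\|\le\sigma\sqrt{mK}$.*

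*Proof.* ReLU is 1-Lipschitz, so the nodewise changes are bounded entrywise by $\nu^{l-1}\|W_K\|_{\rm op}\hat A^l\mathbf 1$. The nonnegative matrix $\hat A$ fixes the vector $\tilde D^{1/2}\mathbf 1\ge\mathbf 1$. Hence every entry of $\hat A^l\mathbf 1$ is at most $\sqrt{1+D}$. The second claim follows from $\|W^1\|_F^2\le m\nu^2$. ∎

**Lemma 4.** *Let $B_0,\dots,B_J$ be centered balls, or centered boxes with common axes. Let $0<\epsilon<1$, and let $R_j=\ell_0+\dots+\ell_j$ for positive integers $\ell_i$, with $R_J\ge T$. Suppose that*

- *$z_v^*-y(R_j)\in\epsilon B_j$ for all $j\le J$, all nodes and all admissible inputs;*
- *$B_{j+1}$ is covered by $\binom{m\ell_j}q$ translates of $(1-\epsilon)B_j$ for all $j<J$.*

*Then a code of budget $qJ$ has its error in $B_0$. Its decoder is linear if $q=1$.*

*Proof.* Let $j^*$ be the first index with $R_{j^*}\ge T$. Then $z_v^*\in B_{j^*}$, and we start from $\hat z=0$. For $j=j^*-1,\dots,0$, window $j$ consists of the $\ell_j$ steps after time $T-R_j$.

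When window $j$ starts, $z_v^*\in\hat z+B_{j+1}$ and the encoder knows $y(R_j)$. It projects $y(R_j)$ onto $\hat z+B_{j+1}$. Projection does not increase the distance to $z_v^*$, and for boxes this holds in each coordinate. So the projected point $y'$ satisfies $z_v^*-y'\in\epsilon B_j$.

The encoder uses $q$ slots of the window to name a covering translate $w+(1-\epsilon)B_j$ that contains $y'-\hat z$. Adding $w$ to $\hat z$ gives $z_v^*\in\hat z+B_j$. If $q=1$, each slot contributes a fixed vector. ∎

### A.2 Proof of Proposition 1

Let the first column of $W^1$ be $\mathbf 1/\sqrt d$, and let the other columns be zero. Put $K=\lceil T/4\rceil$, so that $a=K/T\in[1/4,1/2]$. Compare the zero input with the input that equals $1/\sqrt{mK}$ on the last $K$ groups and zero elsewhere.

The first coordinates of the two oracle outputs differ by $\sqrt a$. The first coordinates of the firing rates differ by at most $a$. One of the two errors is therefore at least $(\sqrt a-a)/2>1/10$. ∎

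### A.3 Proof of Theorem 1

**The hard instance.** The idea is to let different neighbors activate different ReLU units. The same late features then move the output in $m$ independent directions.

Choose an orthogonal $m\times m$ matrix $Q$ whose entries all have magnitude at least $1/m$. For $m=2$ take a rotation by $\pi/4$, and otherwise take $I-\frac2m\mathbf 1\mathbf 1^\top$. Stack $T$ copies of $Q/\sqrt T$ to obtain a matrix $U$ with orthonormal columns $u_1,\dots,u_m$. Set $W^1=\nu U$ and $W^l=\nu I$ for $l\ge2$.

Attach $D'=m\lfloor D/m\rfloor\ge D/2$ paths of length two, called legs, to a center $v$. Divide the legs equally into $m$ classes. The tips of class $i$ have the feature vector

$$x_i=\frac1{2\sqrt m}\Big(u_i-\sum_{i'\ne i}u_{i'}+\xi_i\Big),\qquad\|\xi_i\|\le1,$$

and all other nodes have zero features. Then $\|x_i\|\le1$ and

$$\mathrm{ReLU}(x_iU)=\frac{1+\langle\xi_i,u_i\rangle}{2\sqrt m}\,e_i .$$

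The later layers act linearly on nonnegative inputs. Writing $a$ for a middle node and $b$ for a tip, we obtain

$$z_v^*=\nu^L\gamma\sum_i\mathrm{ReLU}(x_iU),\qquad\gamma=\frac{D'}m\left(\frac{(\hat A^{L-1})_{va}}{\sqrt6}+\frac{(\hat A^{L-1})_{vb}}2\right).$$

From any node, the random walk $\tilde D^{-1}(A+I)$ steps to a middle node with probability at least $1/3$. By symmetry, $(\hat A^{L-1})_{va}\ge\sqrt{(D'+1)/3}\,/(3D')$. Hence $\gamma\ge\sqrt{1+D}/(18m)$.

The restriction of $u_i$ to any $K$ nonempty groups has norm at least $\sqrt{K/T}/m$. Thus, for every partition, $E_K$ contains the centered cube of half-side $h\sqrt K$, where $h=\sigma/(36m^{5/2})$. Packing this cube with a grid gives

$$N(\delta E_K,r)\ge(\delta h\sqrt K/r)^m .$$

**Lower bound.** Put $k_j=T^{\rho^{n-j}}$, which satisfies (1), and let $r=h\sqrt{k_0}/(12m^{3/2})$. This is the claimed lower bound.

If $k_0<8m$, then $r<h/2$ and Lemma 2(a) applies with $K=1$.

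Otherwise set $K_j=\lceil k_j/(8m)\rceil\le k_j/(4m)$ and $\delta_j=2^{-j/m}/(2m)$. We have $\sum_j\delta_j\le1$, because $1-2^{-1/m}\ge1/(2m)$. By (1),

$$P_j\le4^{-j}(k_j/k_0)^{m/2},\qquad N(\delta_jE_{K_j},r)\ge2^{-j}(6/\sqrt8)^m(k_j/k_0)^{m/2}.$$

Since $6/\sqrt8>2$, the ratios sum to less than one, and Lemma 2(b) applies.

**Upper bound.** Order the features as in Lemma 3. Let $k_0=\max\{2,T^{\rho^n}\}$ and define $k_j$ by (1). Then $k_n\ge T$ and $k_{j+1}\ge(1+1/m)k_j$. Let $\ell_j$ be the power of two in $[3k_j,6k_j)$. It follows that $R_n\ge T$ and $R_j\le12mk_j$.

Put $\epsilon=1/(m+1)$ and $\alpha=14m^2\sigma$. Let $B_0$ be the cube of half-side $\alpha\sqrt{k_0}$. Obtain $B_{j+1}$ from $(1-\epsilon)B_j$ by doubling a shortest side $\log_2\ell_j$ times. Then $\ell_j$ translates of $(1-\epsilon)B_j$ tile $B_{j+1}$, and the sides of each box are within a factor two of each other.

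Since $(1-\epsilon)^m>1/3$, we have $\operatorname{vol}B_{j+1}\ge k_j\operatorname{vol}B_j$. By (1), every half-side of $B_j$ is therefore at least $\alpha\sqrt{k_j}/2$. Lemma 3 gives

$$\|z_v^*-y(R_j)\|\le\sigma m\sqrt{12k_j}\le\epsilon\alpha\sqrt{k_j}/2 .$$

Lemma 4 with $q=1$ and $J=n$ yields error at most $\sqrt m\,\alpha\sqrt{k_0}\le20m^{5/2}\sigma T^{\rho^n/2}$. ∎

### A.4 Proof of Proposition 2

Use the oracle of A.3 and the tree with exactly $m$ legs. Here $c$ and $C$ depend only on $m$. Let $\Omega$ be the event that, for every $i$, the rows of $Y^1$ at both nodes of leg $i$ are positive in coordinate $i$ and negative elsewhere. This is a nonempty open condition on $XU$, whose entries are independent standard Gaussians. So $\omega=\Pr(\Omega)$ is positive and depends only on $m$.

On $\Omega$, the output is $\nu^L\gamma(\langle x_i,u_i\rangle)_{i\le m}$ plus a function of the features away from the tips. Condition on those features and on the first $T-K$ groups. The displayed coordinates are then independent Gaussians with standard deviation at least $c\nu^L\sqrt{K/T}$.

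Take $k_j$ and $K_j$ from the lower bound in A.3, and let $r=\eta\nu^L\sqrt{k_0/T}$. If $k_0\ge8m$, Lemma 1 applies with $\psi_j=(C\eta\sqrt{k_0/k_j})^m$ and gives $\Pr(\Omega,\ \text{error}\le r)\le2(C\eta)^m$. If $k_0<8m$, a union bound over the $2^m$ patterns of the last step gives a bound of the same form. For small $\eta$, the error exceeds $r$ with probability at least $\omega/2$. ∎

### A.5 Proof of Theorem 2

In this subsection all constants are absolute. We use the following known results.

- **Gaussian matrices** (Davidson and Szarek, 2001). For a standard Gaussian $s\times m$ matrix with $s\ge m$, the expected extreme singular values lie in $[\sqrt s-\sqrt m,\sqrt s+\sqrt m]$. A 1-Lipschitz function of the entries deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$.
- **Šidák (1967).** Centered jointly Gaussian variables satisfy $\Pr(|g_i|\le1\text{ for all }i)\ge\prod_i\Pr(|g_i|\le1)$.
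- **Kashin and Tzafriri (1993); see Youssef (2014).** If $W$ has $d$ rows and $1/d\le\theta\le1/4$, then some set of at least $\theta d$ rows has operator norm at most $C(\sqrt\theta\|W\|_{\rm op}+\|W\|_F/\sqrt d)$.
- **Rogers (1963).** For $m\ge9$ and $R>1$, a ball of radius $R$ in $\mathbb R^m$ is covered by $Cm^{5/2}R^m$ unit balls.

**The hard instance.** Let $\Gamma$ be a standard Gaussian $d\times m$ matrix, and put $m'=m-64\lambda\ge m/2$. For a set $S$ of $s\ge4m$ rows, let $f_S$ be the Frobenius distance from $\Gamma_S$ to the matrices of rank at most $m'$.

This function is 1-Lipschitz and is at least $\sqrt{64\lambda}$ times the least singular value. Its mean is therefore at least $4\sqrt{\lambda s}$, and $\Pr(f_S<2\sqrt{\lambda s})\le e^{-2\lambda s}$. There are at most $T^s\le e^{\lambda s}$ sets of size $s$. By a union bound, we may fix $\Gamma$ so that

- every such $\Gamma_S$ has at least $m'$ singular values of size at least $\sqrt s/4$;
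- all singular values of $U=\Gamma/(2\sqrt d)$ lie in $[1/4,1]$.

Set $W^1=\nu U$ and $W^l=\nu I$ for $l\ge2$. Choose $x^0$ with $x^0U=\mathbf 1/(8\sqrt m)$ and $\|x^0\|\le1/2$. Give every node of a star with $D$ leaves the feature vector $x^0+\xi$, where

$$\xi\in\mathcal B=\{\xi:\ \|\xi\|\le1/2,\ \|\xi U\|_\infty\le1/(8\sqrt m)\}.$$

All activations are nonnegative, so the center has output $\nu^L(\hat A^L\mathbf 1)_v(x^0+\xi)U$. If $D\ge1$, each step of the random walk ends at a leaf with probability at least $1/2$. Hence, for all $D\ge0$,

$$(\hat A^L\mathbf 1)_v\ge\sqrt{(1+D)/8}.\tag{2}$$

For $K\ge4$, the last $K$ groups support an $m'$-dimensional subspace $F$ on which $\|M\xi\|\ge c\sigma\sqrt K\|\xi\|$. Let $\xi$ be a standard Gaussian in $F$ divided by $8\sqrt m$. By Šidák's inequality and concentration, $\Pr(\xi\in\mathcal B)\ge0.68^m-e^{-9m/2}\ge2^{-m}$. A ball of radius $\tau$ in $F$ has probability at most $(C\tau)^{m'}$, by the density bound. Since a maximal separated subset of $\mathcal B\cap F$ covers that set, we obtain

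$$N(\delta E_K,r)\ge(c_1\delta\sigma\sqrt K/r)^{m'}.$$

**Lower bound.** Put $k_j=T^{\rho^{n-j}}$ and $r=c_1\sigma\sqrt{k_0}/(800\lambda^{3/2})$. If $k_0<16\lambda$, then $N(E_4,r)\ge1600^{m/2}>2^{4m}$, and Lemma 2(a) applies.

Otherwise let $K_j$ be the power of two in $[k_j/(4\lambda),k_j/(2\lambda))$, and let $\delta_j=1/\lambda$. The $K_j$ take at most $\lambda$ distinct values. Let $n_K$ count the indices $i<j$ with $K_i=K$. The inequality $m^a/a!\le\lambda^ae^{m/\lambda}$ and (1) give

$$P_j\le\prod_K\frac{(mK)^{n_K}}{n_K!}\le e^m\prod_{i<j}\lambda K_i\le e^m2^{-j}(k_j/k_0)^{m/2}.$$

On the other hand, $T^{32\lambda}\le2^{32\lambda^2}\le2^m$, so

$$N(\delta_jE_{K_j},r)\ge\big(400\sqrt{k_j/k_0}\big)^{m'}\ge20^mT^{-32\lambda}(k_j/k_0)^{m/2}\ge10^m(k_j/k_0)^{m/2}.$$

The ratios sum to at most $2(e/10)^m<1$, and Lemma 2(b) applies.

**Upper bound.** For each $i\ge0$ with $2^i\le T/4$, the Kashin–Tzafriri theorem selects a set $S_i$ of $m2^i$ rows of $W^1$ with operator norm at most $C\nu\sqrt{2^i/T}$. List the features backward from the end, starting with $S_0$, then $S_1\setminus S_0$, and so on.

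For $K\le T/8$, the last $K$ groups lie in $S_0\cup\dots\cup S_{\lceil\log_2K\rceil}$. Summing squared norms gives $\|W_K\|_{\rm op}\le C\nu\sqrt{K/T}$. This bound is trivial for larger $K$. By Lemma 3, $\|z_v^*-y(K)\|\le C\sigma\sqrt K$.

Put $q=\lceil m/\lambda\rceil\ge\sqrt m$, $\epsilon=q/m\in[1/\lambda,2/\lambda]$ and $J=\lfloor n/q\rfloor$. Define

$$k_0=\max\{2,T^{(1+2\epsilon)^{-J}}\},\qquad k_{j+1}=k_j^{1+2\epsilon},$$

and let $B_j$ be the ball of radius $\alpha\sqrt{k_j}$. By Rogers' theorem, $B_{j+1}$ is covered by at most

$$Cm^{5/2}(1-\epsilon)^{-m}k_j^q\le(C_2k_j)^q$$

translates of $(1-\epsilon)B_j$, for a constant $C_2\ge1$. Take $\ell_j=\lceil C_2k_j\rceil$, so that $\binom{m\ell_j}q\ge\ell_j^q$ is large enough.

Since $k_{j+1}\ge(1+\epsilon)k_j$, we have $R_j\le Ck_j/\epsilon$. Also $R_J\ge k_J\ge T$. Lemma 4 thus applies with $\alpha=C\sigma\lambda^{3/2}$ and gives error at most $\alpha\sqrt{k_0}$. Finally, with $x=2n/m$,

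$$(1+2\epsilon)^{-J}\le(1+2\epsilon)e^{-x(1-\epsilon)}\le e^{-x}+3\epsilon\le\rho^n+3\epsilon .$$

As $T^{3\epsilon}\le64$, it follows that $k_0\le64\,T^{\rho^n}$. ∎

### A.6 Proof of Theorem 3

In this subsection constants depend only on $m$.

**The schedule.** Write $\beta=\beta_n\in(0,1]$ and $k_0=T^\beta$. Define

$$\Phi(k)=\max\{(k/k_0)^{1/2},\ (k/k_0)^{m/2}\,k/T\},\qquad\Phi(k_{j+1})=k_j\Phi(k_j).$$

The function $\Phi$ is continuous and strictly increasing, and $\Phi(k_j)=\prod_{i<j}k_i$. It also satisfies $\Phi(ak)\le a^{1+m/2}\Phi(k)$ for $a\ge1$.

We claim that $k_n=T$. Put $a_j=\beta+2\log_T\Phi(k_j)$ and $b=(m-1)\beta+2$. Inverting $\Phi$ gives $\log_Tk_j=\min\{a_j,(a_j+b)/(m+2)\}$. Therefore $a_0=\beta$ and $a_{j+1}=\min\{F(a_j),G(a_j)\}$, where

$$F(a)=3a,\qquad G(a)+b=\tfrac{m+4}{m+2}(a+b).$$

Both maps are increasing, so $a_n\le G^{n-j}(F^j(\beta))$ for every $j$. We have $F(a)\le G(a)$ exactly when $a\le b/(m+1)$, and the sequence $a_j$ increases. It therefore follows $F$ first and $G$ afterward, so equality holds for some $j$. Hence

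$$a_n+b=\min_{0\le j\le n}\left(\tfrac{m+4}{m+2}\right)^{n-j}\big((3^j+m-1)\beta+2\big)=m+2,$$

by the definition of $\beta_n$. This says that $\Phi(k_n)=T^{m(1-\beta)/2}=\Phi(T)$, which proves the claim.

**Rows that resist clustering.** We construct $f_1,\dots,f_d\in\mathbb R^m$ with $1/2\le\|f_i\|\le1$ such that every index set $S$ of size $s\ge C\log T$ satisfies

$$\sqrt{\det\Sigma_S}\ge c\,s^{m/2}\,s/d,\qquad\Sigma_S=\sum_{i\in S}f_if_i^\top.\tag{3}$$

Draw the points independently and uniformly from this shell. Almost surely, every $m$ of them are linearly independent. For an $m$-set $I$, let $\Pi_I=\{\sum_{i\in I}c_if_i:|c_i|\le1\}$.

Given $f_I$, the number of other points in $\Pi_I$ is binomial with mean at most $\mu_I=Cd|\det f_I|$. It exceeds $2\mu_I+t$ with probability at most $e^{-t}$. Take $t=(m+1)\ln d$ and a union bound over $I$. We may then fix points for which every $\Pi_I$ contains at most $m+2\mu_I+t$ of them.

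Since $\sum_{i\in S}f_i^\top\Sigma_S^{-1}f_i=m$, at least $s/2$ indices in $S$ satisfy $f_i^\top\Sigma_S^{-1}f_i\le2m/s$. Among these, choose $I$ maximizing $|\det f_I|$. Cramer's rule puts all these points in $\Pi_I$. Thus $s/2\le m+2\mu_I+t$, which gives $|\det f_I|\ge cs/d$. Hadamard's inequality gives $|\det f_I|\le(2m/s)^{m/2}\sqrt{\det\Sigma_S}$, and (3) follows.

**Lower bound.** Let $W^1$ have rows $\nu f_i/\sqrt d$. Its Frobenius norm is at most $\nu$. Give every node of a star with $D$ leaves the same feature vector $\xi$, with $\|\xi\|\le1$. By (2), $E_K$ contains the image of the unit ball under $c\sigma\Sigma_S^{1/2}$, where $S$ indexes the last $K$ groups and $|S|\ge K$.

The trace shows that this ellipsoid has a semi-axis of length at least $c\sigma\sqrt K$. For $K\ge C\log T$, its volume is at least $c\sigma^mK^{m/2}K/T$ by (3). For smaller $K$, we have $\Phi(K)\le C(K/k_0)^{1/2}$. Packing by length or by volume therefore gives, for all $1\le K\le T$ and $\tau>0$,

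$$N\big(\delta E_K,\ \tau\delta\sigma\sqrt{k_0}\big)\ge c\min\{\tau^{-1},\tau^{-m}\}\,\Phi(K).$$

Let $r=\eta\sigma\sqrt{k_0}$ with $\eta\le1$, and let $\zeta=1/(m2^{m+2})$. If $k_0<1/\zeta$, packing the long axis of $E_1$ verifies Lemma 2(a) for small $\eta$.

Otherwise take $K_j=\lceil\zeta k_j\rceil\le2\zeta k_j$ and $\delta_j=2^{-j-1}$. Then

$$P_j\le2^{-(m+1)j}\Phi(k_j),\qquad N(\delta_jE_{K_j},r)\ge c\,\eta^{-1}2^{-mj}\Phi(k_j).$$

The ratios sum to at most $C\eta$, so Lemma 2(b) applies for small $\eta$.

**Upper bound.** For $m=1$ we have $\beta_n=3^{-n}$, and Theorem 1 applies. Let $m\ge2$.

We may assume $k_0\ge2$. Indeed, $\beta_0=1$, and comparing term $j$ of $\beta_n$ with term $j+1$ of $\beta_{n+1}$ gives $\beta_n\le3\beta_{n+1}$. So if $T^{\beta_n}<2$, some smaller budget $n'$ has $2\le T^{\beta_{n'}}<8$, and we use that budget.

At least $d/2$ rows of $W^1$ have norm at most $\nu\sqrt{2/T}$. Write each of them as a scalar times a point of $[-1,1]^m$ that has a coordinate equal to $1$. One of these $m$ faces of the cube contains at least $T/2$ of the points. Repeatedly bisect that face into $2^{m-1}$ closed cubes and keep a fullest one.

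The nested cubes meet in a point $e$. For every $s\le T/2$, at least $s$ points lie within distance $C(s/T)^{1/(m-1)}$ of $e$. Order the corresponding features so that those closest to $e$ come last. By Cauchy–Schwarz, the components of $z_v^*-y(K)$ parallel and orthogonal to $e$ have norms at most

$$C\sigma\sqrt K\qquad\text{and}\qquad C\sigma\sqrt K\,(K/T)^{1/(m-1)},\tag{4}$$

when $mK\le T/2$. For larger $K$, (4) follows from $\|z_v^*-y(K)\|\le\sigma\sqrt T$.

Let $B_j$ have half-side $\alpha\sqrt{k_j}$ along $e$. In each of $m-1$ orthogonal directions, give it half-side $\alpha\max\{\sqrt{k_0},\sqrt{k_j}(k_j/T)^{1/(m-1)}\}$. The boxes are nested, and $\operatorname{vol}B_j=\Phi(k_j)\operatorname{vol}B_0$. Hence $B_{j+1}$ is covered by $\ell_j=\lceil3^mk_j\rceil$ translates of $B_j/2$.

The growth bound on $\Phi$ gives $k_{j+1}\ge2^{2/(m+2)}k_j$, so $R_j\le Ck_j$. Also $R_n\ge k_n=T$. By (4), Lemma 4 applies with $\epsilon=1/2$, $q=1$ and $\alpha=C\sigma$. The error is at most $C\sigma\sqrt{k_0}$. ∎

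### A.7 Proof of Theorem 4

Order the features as in Lemma 3. Start the last layer at potential $\sqrt{1+D}\,\nu^L$ and all other layers at zero.

For each neuron, let $u^*$ be its oracle pre-activation plus its initial potential. Let $u$ be its initial potential plus the input received so far, and let $a$ be the sum of its outputs $h_ts^t$ so far. Then $V=u-a$. In the last layer $u^*\ge0$ by Lemma 3, and the decoder returns $a$ minus the initial potential.

Put $k_0=\max\{2,T^{3^{-p}}\}$, $k_{j+1}=k_j^3$ and $\ell_j=\lceil5k_j\rceil$. Define

$$R_j=L\sum_{i\le j}\ell_i\le8Lk_j,\qquad\mu_j^l=\big(5\nu\sqrt{m(1+D)}\big)^{l-1}\,\nu\sqrt{8Lm(1+D)k_j/T}.$$

Let $j^*\le p$ be the first index with $R_{j^*}\ge T$. Stage $j=j^*-1,\dots,0$ begins after time $T-R_j$. It gives one window of length $\ell_j$ to each layer, in order. In its window, layer $l$ uses

$$h_t=i\mu_j^l,\qquad\theta_t=(i+1)\mu_j^l,\qquad i=\ell_j,\ell_j-1,\dots,3,$$

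at successive steps. At all other times its threshold is too high to reach.

We prove that each neuron fires at most once per stage, and that after its window in stage $j$,

$$a\le\mathrm{ReLU}(u^*)\le a+5\mu_j^l.\tag{5}$$

Initially (5) holds with $j=j^*$, since $a=0$ and $|u^*|\le2\sqrt{1+D}\,\nu^l\le2\mu_{j^*}^l$.

Consider the window of layer $l$ in stage $j$, and write $\mu=\mu_j^l$. Throughout this window, $|u-u^*|\le\mu$. For $l=1$ this is Lemma 3. For $l>1$ it follows from (5) for the preceding layer, which has already finished its window.

So $V$ is within $\mu$ of the gap $\Delta=u^*-a$. At the start of the window, $\Delta\le5\mu_{j+1}^l=5k_j\mu\le\ell_j\mu$. A spike at level $i$ implies $\Delta\ge i\mu$, and silence at level $i$ implies $\Delta<(i+2)\mu$.

The first spike therefore occurs at a level $i$ with $i\mu\le\Delta<(i+3)\mu$. It leaves $0\le\Delta<3\mu$, which prevents a second spike. If there is no spike, silence at level $3$ gives $\Delta<5\mu$. In both cases (5) holds.

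There are at most $p$ stages. The final error is at most $5\sqrt m\,\mu_0^L$, and $k_0\le2T^{3^{-p}}$ gives the stated bound. ∎

## Appendix B. Discussion

### B.1 Groupings fitted to the data

For each partition, the lower bounds in Theorems 1–3 use finitely many inputs, which do not depend on the encoder or decoder. Their disjoint union over all partitions is a single, very large attributed graph. For message-passing encoders, whose output at a node depends only on its rooted attributed component, the lower bounds hold on this graph. They hold even if the grouping, weights and decoder are fitted to it.

### B.2 Limitations

(i) The codes in Theorems 1–3 use real arithmetic internally, and only their output spikes are counted. Theorem 4 counts spikes in every layer, but it needs scheduled thresholds and has a constant exponential in $L$. (ii) Theorem 1 requires $D\ge\max\{m,2\}$, and we do not determine the exponent for narrow deep models of smaller degree. (iii) The budget is a cap for each node, not an average over nodes. (iv) We have not optimized the constants or run experiments, and the bounds need not be informative at the small values of $T$ used in practice.
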